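\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\lie}{\mathcal{L}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\fcbf}{f_{\mathrm{cbf},a}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On control barrier functions and projected dynamical systems:\\
a short proof of the perturbation theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Delimpaltadakis and Heemels, which says that the vector field produced by a Control Barrier Function (CBF) is a Krasovskii-like perturbation of the differential inclusion of a Projected Dynamical System (PDS). The setting is that of the original theorem: the safe set is compact, the nominal field and the barrier's gradient are locally Lipschitz, this gradient is nonzero on the boundary, the barrier's value bounds the distance to the boundary, and the CBF gain is above an explicit threshold. The proof holds the multiplier of the CBF constraint fixed and moves the state to a nearest boundary point. One triangle inequality then replaces the main technical estimate of the original proof. The threshold is unchanged, and one constant in the bound becomes smaller by a factor of more than three.
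\end{abstract}

\section{Introduction}
A Control Barrier Function (CBF) keeps the state of a system in a safe set by correcting a nominal vector field through a Quadratic Program (QP) \cite{ames}. The correction starts inside the set, and a gain $a>0$ governs how close to the boundary this happens.

A Projected Dynamical System (PDS) enforces the same constraint by correcting the field on the boundary alone \cite{nagurney,hbd}. Its motion is described by a Differential Inclusion (DI) involving the normal cone of the set. Delimpaltadakis and Heemels \cite[Theorem 3.1]{dh} linked the two constructions. For compact safe sets with a regular barrier and for large $a$, they showed that each CBF velocity is close to a velocity of the DI at a nearby state, with explicit errors that vanish as $a\to\infty$.

\subsection*{Contributions}
We prove this theorem at full strength, under its own hypotheses (Assumptions \ref{as:h} and \ref{as:f}, and $a\geq a_*$), by a simpler argument. At a state $x$ where the correction is nonzero, the CBF velocity is the value at $x$ of the map
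\[
z\mapsto f(z)+\mu P^{-1}\nabla h(z),
\]
where $f$ is the nominal field, $h$ is the barrier, $P$ is the cost matrix of the QP, and the number $\mu>0$ is its multiplier at $x$. At every boundary point, the value of \emph{the same map, with the same $\mu$}, is a velocity of the DI. This map is Lipschitz on the safe set, so it suffices to bound $\mu$ and the distance from $x$ to the boundary.

The proof needs no auxiliary lemma and relies on no result of \cite{dh}. It also gives a smaller constant. A short addition bounds the normal vector, which yields the extension of the theorem in \cite{dch} (Section \ref{sec:cons}).

\subsection*{Related work}
The closest work is \cite{dh}. From it we keep the choice of a nearest boundary point, the bound on the distance to that point, and the lower bound on $\|\nabla h(x)\|$. Both bounds are derived below, in one line each. The difference is the choice of the normal vector. In \cite{dh}, the gradient is renormalized at the boundary point. This calls for a Lipschitz estimate of the quotient $P^{-1}\nabla h/\|\nabla h\|^2_{P^{-1}}$ \cite[Lemma 5.3]{dh}, which is the longest computation of that proof and requires upper bounds on the gradient as well. With the multiplier fixed, no two quotients are compared, and both the estimate and the upper bounds drop out.

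In \cite[Proposition IV.1]{dch}, the theorem is extended to interconnected systems and truncated normal cones. That statement retains the constant produced by the quotient estimate. We know of no earlier proof that dispenses with the estimate.

Comparing velocities at a nearest point, to obtain a perturbation of a PDS, appears earlier in \cite[Proposition 3.5]{hdt} for antiwindup systems. In \cite{ac}, CBF-based gradient flows are written with the multipliers as control inputs, and their fields are shown to converge pointwise to the projected gradient. Varying the point in the gradient of a Lagrangian while its multiplier stays fixed is a familiar device in nonlinear programming. Our contribution is its use in this theorem.

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\ball$ for its closed unit ball, $\partial\Sset$ for the boundary of $\Sset\subseteq\real^n$, and $d(x,\partial\Sset)$ for the distance from $x$ to it. For $x\in\Sset$, the tangent cone $T_\Sset(x)$ consists of the limits of quotients $(x_i-x)/t_i$ with $x_i\in\Sset$, $x_i\to x$ and $t_i\downarrow0$. The normal cone is $N_\Sset(x):=\{\eta\mid\eta^\top w\leq0\text{ for all }w\in T_\Sset(x)\}$. For a set-valued map $F$, we put $F(A):=\bigcup_{y\in A}F(y)$. The class $\mathcal K_\infty$ consists of the increasing bijections of $[0,\infty)$, and $\lie_fh(x):=\nabla h(x)^\top f(x)$.

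Throughout, $P$ is a symmetric positive-definite matrix with smallest eigenvalue $\underline\lambda$, largest eigenvalue $\overline\lambda$ and condition number $\kappa:=\overline\lambda/\underline\lambda$. With $\|v\|_P^2:=v^\top Pv$, we have
\begin{equation}\label{eq:eig}
\|v\|_{P^{-1}}^2\geq\|v\|^2/\,\overline\lambda,\qquad \|P^{-1}v\|\leq\|v\|/\underline\lambda .
\end{equation}

\section{Control Barrier Functions and Projected Dynamical Systems}
Let $h:\real^n\to\real$ define the safe set $\Sset:=\{x\mid h(x)\geq0\}$, and let $f:\real^n\to\real^n$ be the nominal field.

\begin{assumption}\label{as:h}
\leavevmode
\begin{enumerate}
\item The set $\Sset$ is compact and nonempty.
\item The function $h$ is $C^1$ and $\nabla h$ is locally Lipschitz, with constant $L_{\nabla h}$ on $\Sset$.
\item The gradient $\nabla h$ is nonzero wherever $h$ vanishes.
\item\label{it:gamma} Some $\gamma\in\mathcal K_\infty$ satisfies $d(x,\partial\Sset)\leq\gamma(h(x))$ for every $x\in\Sset$.
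\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:f}
The field $f$ is locally Lipschitz, with constant $L_f$ on $\Sset$.
\end{assumption}

These are the assumptions of \cite{dh}, except that we do not need the origin to lie in $\Sset$ or to be the only equilibrium there. The boundary $\partial\Sset$ is compact and nonempty, and $h=0$ on it. Hence
\[
M_1:=\min_{z\in\partial\Sset}\|\nabla h(z)\|>0 .
\]
Also $L_{\nabla h}>0$, since $\nabla h$ vanishes at a maximizer of $h$ but not on $\partial\Sset$.

For $a>0$ and $x\in\Sset$, the CBF field is
\[
\fcbf(x):=\argmin_{v}\big\{\|v-f(x)\|_P^2 \;\big|\; \nabla h(x)^\top v+ah(x)\geq0\big\}.
\]
If $\lie_fh(x)+ah(x)\geq0$, then $f(x)$ is feasible and $\fcbf(x)=f(x)$. Otherwise $\lie_fh(x)<0$, so $\nabla h(x)\neq0$, and the usual formula for the projection onto a half-space gives\footnote{To check this, call the proposed vector $v_*$. It meets the constraint with equality. So for every feasible $v$, the middle term in $\|v-f(x)\|_P^2=\|v-v_*\|_P^2+2\mu\nabla h(x)^\top(v-v_*)+\|v_*-f(x)\|_P^2$ is nonnegative.}
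\begin{equation}\label{eq:cbf}
\fcbf(x)=f(x)+\mu P^{-1}\nabla h(x),\qquad
\mu=\frac{|\lie_fh(x)|-ah(x)}{\|\nabla h(x)\|^2_{P^{-1}}}>0 .
\end{equation}

The DI of the PDS (see \cite{hbd}) is
\[
\dot x\in F(x):=f(x)-P^{-1}N_\Sset(x),\qquad x\in\Sset .
\]
Since $0\in N_\Sset(x)$, we have $f(x)\in F(x)$. If $y\in\partial\Sset$ and $w=\lim(x_i-y)/t_i\in T_\Sset(y)$, then $\nabla h(y)^\top w=\lim h(x_i)/t_i\geq0$. Thus $-\nabla h(y)\in N_\Sset(y)$, and
\begin{equation}\label{eq:ray}
f(y)+\mu P^{-1}\nabla h(y)\in F(y)\qquad\text{for all }y\in\partial\Sset\text{ and all }\mu\geq0 .
\end{equation}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:h} and \ref{as:f} are satisfied. Fix $\epsilon\in(0,M_1)$ and set
\[
a_*:=\frac{\max_{z\in\Sset}|\lie_fh(z)|}{\gamma^{-1}\big((M_1-\epsilon)/L_{\nabla h}\big)},
\qquad
L_0:=\frac{\kappa L_{\nabla h}}{\epsilon^2}.
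\]
Take any $L\geq L_0$, and let
\[
\sigma(a,x):=\max\big\{1,\;L_f+L|\lie_fh(x)|\big\}\;\gamma\Big(\frac{|\lie_fh(x)|}{a}\Big).
\]
Then, for every positive $a\geq a_*$ and every $x\in\Sset$,
\[
\fcbf(x)\in F\big((x+\sigma(a,x)\ball)\cap\Sset\big)+\sigma(a,x)\ball .
\]
\end{theorem}
\begin{proof}
The proof is in the Appendix.
\end{proof}

\begin{remark}\label{rem:original}
Theorem 3.1 of \cite{dh} is exactly the case $L=L_1$, where
\[
L_1:=L_0\Big[1+\frac{\kappa M_2(M_2+M_3)}{M_1^2}\Big],\qquad
M_2:=\max_{z\in\partial\Sset}\|\nabla h(z)\|,
\]
and $M_3:=M_2+L_{\nabla h}\gamma\big(\max_{\Sset}|\lie_fh|/a_*\big)=M_2+M_1-\epsilon$. (If $a_*=0$, we use the last expression; in that case $\sigma=0$ for every $L$.) The bracket exceeds $1$, so this choice of $L$ is allowed.
\end{remark}

\section{Consequences of the Proof}\label{sec:cons}
This section is not needed for Theorem \ref{thm:main}.

\subsection{Bounded normal vectors and interconnections}
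\begin{corollary}\label{cor:trunc}
Under the hypotheses of Theorem \ref{thm:main}, for every positive $a\geq a_*$ and every $x\in\Sset$, there is $y\in\Sset$ with $\|x-y\|\leq\sigma(a,x)$ and
\[
\fcbf(x)\in f(y)-\Big(P^{-1}N_\Sset(y)\cap\sqrt\kappa\,\|f(x)\|\,\ball\Big)+\sigma(a,x)\ball .
\]
\end{corollary}
\begin{proof}
The proof follows that of Theorem \ref{thm:main} in the Appendix.
\end{proof}

In \cite[Proposition IV.1]{dch}, the nominal field is a locally Lipschitz map $f(\zeta,x)$, with $\zeta$ in a compact set $\mathcal Z$. There, $L_f$ is a Lipschitz constant on $\mathcal Z\times\Sset$, and both $a_*$ and $\sigma$ (with $L=L_1$) are maximized over $\mathcal Z\times\Sset$. The cone $P^{-1}N_\Sset(y)$ is truncated at a radius $\delta\geq\kappa\max_{\mathcal Z\times\Sset}\|f\|$. For each fixed $\zeta$, the threshold, the error and the radius that Corollary \ref{cor:trunc} gives for $f(\zeta,\cdot)$ are at most these values. The proposition therefore follows.

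\subsection{Numerical Example}
Since $M_3>M_2\geq M_1$, Remark \ref{rem:original} gives
\[
L_1/L_0>1+2\kappa(M_2/M_1)^2\geq3 .
\]
In the example of \cite[Section 4.2]{dh},
\[
h(x)=9-x^\top Qx,\qquad
Q=\begin{pmatrix}3&2\\2&2\end{pmatrix},\qquad
P=\frac18\begin{pmatrix}5&1\\1&21\end{pmatrix}.
\]
The boundary is $\{x^\top Qx=9\}$ and $\|\nabla h(x)\|^2=4x^\top Q^2x$, so $(M_2/M_1)^2$ is the condition number of $Q$. This equals $(5+\sqrt{17})/(5-\sqrt{17})>10.4$, while $\kappa=(13+\sqrt{65})/(13-\sqrt{65})>4.26$. Hence $L_1>89L_0$ for every admissible $\epsilon$. The improvement concerns the coefficient $L$ only; the other terms of $\sigma$ stay the same.

\section{Conclusion and Future Work}
Under Assumptions \ref{as:h} and \ref{as:f} and for $a\geq a_*$, the perturbation theorem of \cite{dh} follows by evaluating one Lipschitz map at two nearby points. The formula for the multiplier serves only to give its sign and an upper bound. This suggests trying the same argument for several barriers, where the QP has no equally simple solution formula. One would need bounded multipliers and a nearby point of the safe set at which all barriers with a positive multiplier vanish. We do not treat that case here.

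\section*{Appendix: Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:trunc}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $a$ and $x$, and write $\ell:=|\lie_fh(x)|$.

\medskip\noindent\textbf{Case 1:} $\lie_fh(x)+ah(x)\geq0$. Then $\fcbf(x)=f(x)\in F(x)$, as required.

\medskip\noindent\textbf{Case 2:} $\lie_fh(x)+ah(x)<0$. Then $0\leq h(x)<\ell/a$. Let $y$ be a point of $\partial\Sset$ nearest to $x$. Item \ref{it:gamma} of Assumption \ref{as:h} and $a\geq a_*$ give
\begin{equation}\label{eq:near}
\|x-y\|\leq\gamma(\ell/a)\leq(M_1-\epsilon)/L_{\nabla h}.
\end{equation}
Hence $\|\nabla h(x)\|\geq M_1-L_{\nabla h}\|x-y\|\geq\epsilon$, and by \eqref{eq:eig} the multiplier in \eqref{eq:cbf} satisfies $0<\mu\leq\overline\lambda\,\ell/\epsilon^2$. With this same $\mu$, put
\[
v:=f(y)+\mu P^{-1}\nabla h(y),
\]
which lies in $F(y)$ by \eqref{eq:ray}. Subtracting $v$ from \eqref{eq:cbf} and using \eqref{eq:eig}, we obtain
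\begin{equation}\label{eq:key}
\begin{aligned}
\|\fcbf(x)-v\|
&\leq\|f(x)-f(y)\|+\mu\big\|P^{-1}\big(\nabla h(x)-\nabla h(y)\big)\big\|\\
&\leq\big(L_f+\mu L_{\nabla h}/\underline\lambda\big)\|x-y\|
\;\leq\;(L_f+L_0\ell)\,\gamma(\ell/a).
\end{aligned}
\end{equation}
By \eqref{eq:near} and \eqref{eq:key}, both $\|x-y\|$ and $\|\fcbf(x)-v\|$ are at most $\sigma(a,x)$. Since $y\in\Sset$ and $v\in F(y)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trunc}]
In Case 1, take $y=x$ and the zero normal vector. In Case 2, keep $y$ and $\mu$, and let $u:=\mu P^{-1}\nabla h(x)$. By \eqref{eq:cbf} and the Cauchy--Schwarz inequality,
\[
\|u\|_P=\mu\|\nabla h(x)\|_{P^{-1}}\leq\ell/\|\nabla h(x)\|_{P^{-1}}\leq\|f(x)\|_P .
\]
So $u$ lies in the ball $D:=\sqrt\kappa\,\|f(x)\|\,\ball$. Let $u'$ be the Euclidean projection of $\mu P^{-1}\nabla h(y)$ onto $D$. It is a nonnegative multiple of $P^{-1}\nabla h(y)$, so $-u'\in P^{-1}N_\Sset(y)\cap D$. The projection is nonexpansive and fixes $u$, so $\|u-u'\|\leq\|u-\mu P^{-1}\nabla h(y)\|$. Therefore \eqref{eq:key} remains true with $f(y)+u'$ in place of $v$.
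\end{proof}

\end{document}
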